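# Descent sequences in weakly convex optimization without separation of isocost surfaces: length bounds, and linear rates for small error bound constants

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Atenas, Sagastizábal, Silva and Solodov proved that descent sequences for a $\rho$-weakly convex function that is bounded below converge linearly under two hypotheses: a subdifferential error bound, and proper separation of isocost surfaces. Their result covers the serious steps of bundle methods. We keep the error bound, with constant $\ell$, and remove the second hypothesis. We prove linear convergence to a local minimizer if $\rho\ell<4\sqrt2-5\approx0.657$. The same holds if $\rho\ell<1$ and the critical values contain no interval, as is always the case in dimension at most two. The constant $1$ is optimal. For arbitrary $\rho\ell$, we bound the length of the sequence, and the number of iterations with a large subgradient, by integrals that involve only the critical values. Whether the condition on critical values is needed when $4\sqrt2-5\le\rho\ell<1$, in dimension three or more, is left open.

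**Key words:** weak convexity, descent methods, bundle methods, error bound, critical values, linear convergence.

**AMS subject classifications:** 90C26, 90C30, 49J52, 65K05

## 1 Introduction

This paper concerns the asymptotic behavior of descent algorithms for the problem

$$\min\ f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and $\rho$-weakly convex. The last property means that $f+\frac\rho2\|\cdot\|^2$ is convex, with $\rho>0$.

An algorithm enters the analysis through its iterates $\{x_k\}\subset\operatorname{dom}f$ and the decreases $D_k:=f(x_{k-1})-f(x_k)$. We require constants $a,b>0$, auxiliary points $z_k$ and subgradients $g_k\in\partial f(z_k)$ such that, for all $k\ge1$,

$$a\|x_k-x_{k-1}\|^2\le D_k, \tag{2a}$$

$$\max\big\{\|g_k\|^2,\ \|x_k-z_k\|^2,\ f(x_k)-f(z_k)\big\}\le bD_k. \tag{2b}$$

These relations condense the framework of Atenas, Sagastizábal, Silva and Solodov [1]. They follow from conditions (2), (11) and (12) of that work, for explicit and implicit schemes alike. To see this, let $z_k$ be the point at which the subgradient is taken, and measure its distance to the iterates at the same index, as is done in the applications in [1]. The points $z_k$ need not be computed.

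The main result of [1], Theorem 4.3, and its application to bundle methods, Theorem 5.7, give linear convergence under two hypotheses that go back to Luo and Tseng [14]. One is an error bound $d(x,S)\le\ell\|g\|$ for small $g\in\partial f(x)$, where $S$ is the set of critical points. The other is proper separation of isocost surfaces, which says that nearby critical points have equal values. We examine what remains when the latter is removed, and obtain the following.

- If $\rho\ell<\kappa_0:=4\sqrt2-5$, separation is redundant. Convergence is linear, and the limit is a local minimizer (Theorem 4.2).
- The same holds for all $\rho\ell<1$ if the set of critical values has empty interior. This condition is weaker than separation, and is automatic for $n\le2$. In both results it suffices to take $\rho$ and $\ell$ near one accumulation point (Theorem 4.3).
- For any value of $\rho\ell$, the length of the sequence and the number of iterations with $\|g_k\|\ge\varepsilon$ are bounded in terms of the critical values alone (Theorem 4.4).
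- For $\rho\ell=1$, even with $n=1$, the iterates can converge sublinearly or diverge (Proposition 6.1).

The threshold for deleting the separation hypothesis is therefore exactly $1$ when $n\le2$. For $n\ge3$ we show only that it lies in $[\kappa_0,1]$.

The closest recent extension of [1] is by Xu, Li and Pong [17], who replace both hypotheses by the Kurdyka–Łojasiewicz (KL) property, in the tradition of [2]. The KL property at $\bar x$ excludes nearby critical points with values slightly above $f(\bar x)$, so it retains a one-sided form of separation. Accordingly, the derivation of the KL exponent $1/2$ from an error bound in [10] assumes separation; see also [7]. Our first two results show when this assumption comes for free. The third also applies to functions without the KL property. The linear rates in [11, 12] use conditions relative to the set of global minimizers, so that only one critical value is involved from the outset.

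Two earlier uses of a small product $\rho\ell$ should be mentioned. In [8, Theorem 3.1], quadratic growth at $\bar x$ is deduced from the error bound and the inequality $f\ge f(\bar x)-\frac\beta2d(\cdot,S)^2$ with $\beta\ell<1$. That inequality already rules out nearby critical points of lower value. Also, a fixed-point argument in the manner of [13] shows that the exact proximal point step with stepsize $1/(2\rho)$ multiplies the distance to $S$ by at most $2\rho\ell$. This gives a linear rate for that particular method when $\rho\ell<1/2$. Sequences satisfying (2) need not reduce the distance to $S$ at each step, and our approach is to study the values of $f$ on $S$ instead.

In §2 we record the consequences of weak convexity that are needed. The core of the paper is §3, where separation is derived from the error bound. The convergence theorems are in §4. They are applied to bundle and other model-based methods in §5, and §6 shows their limits.

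We use the Euclidean inner product and norm. The closed ball with center $x$ and radius $r$ is $B(x,r)$. The distance to a set $Z$ is $d(\cdot,Z)$, the set of nearest points is $P_Z(\cdot)$, and the indicator function is $i_Z$. With $\partial f$ the Clarke subdifferential, the critical points and critical values are

$$S:=(\partial f)^{-1}(0),\qquad V:=f(S).$$

**Definition 1.1** (Separation [14]). *The isocost surfaces of $f$ are properly separated if, for some $r>0$, any two points of $S$ at distance less than $r$ have the same value of $f$.*

Under this property $V$ is at most countable, and so has empty interior.

## 2 Weakly convex functions near critical points

For a $\rho$-weakly convex function, $g\in\partial f(x)$ holds if and only if $f(x)$ is finite and

$$f(y)\ge f(x)+\langle g,y-x\rangle-\tfrac\rho2\|y-x\|^2\quad\text{for all }y. \tag{3}$$

In particular, $S$ is closed. For $p\in S$, $y\in\mathbb R^n$ and $g\in\partial f(y)$, inequality (3) gives

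$$f(y)\ge f(p)-\tfrac\rho2\|y-p\|^2, \tag{4}$$

$$f(y)\le f(p)+\|g\|\,\|y-p\|+\tfrac\rho2\|y-p\|^2, \tag{5}$$

$$\langle g,y-p\rangle\ge-\rho\|y-p\|^2. \tag{6}$$

Here (4) does not require $\partial f(y)$ to be nonempty. It implies that

$$|f(p)-f(p')|\le\tfrac\rho2\|p-p'\|^2\quad\text{for all }p,p'\in S. \tag{7}$$

Small subgradients will be produced by the following standard device.

**Lemma 2.1** (Subgradients at penalized minimizers). *Let $y\in\operatorname{dom}f$ be a local minimizer of $f+\psi$, where $\psi$ is real-valued. Suppose that, for some $\mu\ge0$,*

$$\psi(u)\le\psi(y)+\mu\|u-y\|+o(\|u-y\|)\quad\text{as }u\to y.$$

*Then some $g\in\partial f(y)$ has $\|g\|\le\mu$.*

*Proof.* The convex function $F:=f+\frac\rho2\|\cdot-y\|^2+\mu\|\cdot-y\|$ satisfies $F(u)\ge F(y)-o(\|u-y\|)$. Hence $y$ minimizes $F$, and the sum rule of convex analysis gives the claim. □

The set $V$ can contain an interval, as examples of Whitney's type [16] show. The next result lists two situations in which it cannot.

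**Proposition 2.2** (Negligible critical values). *If $S$ has zero two-dimensional Hausdorff measure, or if $n\le2$, then $V$ has Lebesgue measure zero.*

*Proof.* By (7), a subset of $S$ of diameter $r$ is mapped by $f$ into an interval of length $\rho r^2/2$. This proves the first case, which includes $n=1$.

For $n=2$, consider the Moreau envelope $x\mapsto\min_y\{f(y)+\rho\|y-x\|^2\}$, which is differentiable with Lipschitz gradient. By (4), each $p\in S$ is a critical point of the envelope, with value $f(p)$. By the theorem of Bates [4], the critical values of a differentiable function on $\mathbb R^2$ with Lipschitz gradient form a null set. □

## 3 Error bounds and critical values

We use the error bound of [1, Definition 3.1], at a single level, and also its local form.

**Definition 3.1** (Subdifferential error bounds). *Let $\ell>0$, and consider the inequality*

$$d(x,S)\le\ell\|g\|,\qquad g\in\partial f(x). \tag{8}$$

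*The error bound holds at level $\bar f$ if there is $\epsilon>0$ such that (8) is valid whenever $f(x)\le\bar f$ and $\|g\|\le\epsilon$. It holds on a ball if (8) is valid for all $x$ in the ball and all $g\in\partial f(x)$.*

Our first result says that, when $\rho\ell<1$, there are no gaps between the values of nearby critical points. The idea is to split $S$ into a lower and an upper part, and to penalize the larger of the two distances. The minimization is localized by the usual slope argument of error bound theory; see [3].

**Proposition 3.2** (Intermediate critical values). *Let $\rho\ell<1$. There is $C_1>0$, depending only on $\rho$ and $\ell$, with the following property. Suppose that $p,p'\in S$, that $f(p)<c<f(p')$, and that the error bound holds on $B(p,C_1\|p'-p\|)$. Then this ball contains a critical point with value $c$.*

*Proof.* Fix $\sigma\in(\rho,1/\ell)$, and set

$$\gamma:=\min\Big\{\sigma-\rho,\ \frac1\ell-\sigma\Big\},\qquad A:=\frac1\gamma+\frac{2\sigma}{\gamma^2},\qquad \eta:=\frac1{3\sqrt A},\qquad C_1:=\frac{\sqrt{\sigma/2}}{\eta}.$$

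The sets $S_1:=\{s\in S: f(s)\le c\}$ and $S_2:=\{s\in S:f(s)\ge c\}$ are nonempty, their union is $S$, and they are closed by (7). Define

$$\delta(u):=\max\{d(u,S_1),d(u,S_2)\},\qquad \Psi(u):=f(u)-c+\tfrac\sigma2\delta(u)^2 .$$

Applying (4) at a point of $P_{S_2}(u)$ gives $\Psi\ge\frac{\sigma-\rho}2\delta^2\ge0$. Also, $\Psi(p)\le\frac\sigma2\|p'-p\|^2$.

The function $\sqrt\Psi+\eta\|\cdot-p\|$ is lower semicontinuous and coercive, so it has a minimizer $y$. Comparison with $p$ shows that $\|y-p\|\le C_1\|p'-p\|$. It is enough to prove that $\delta(y)=0$, since then $y\in S_1\cap S_2$.

Suppose that $\delta:=\delta(y)>0$, so that $\Psi(y)>0$. Choose $s_i\in P_{S_i}(y)$ for $i=1,2$, and let

$$\widetilde\Psi(u):=f(u)-c+\tfrac\sigma2\max_{i=1,2}\|u-s_i\|^2 .$$

This function is convex because $\sigma>\rho$. It majorizes $\Psi$ and agrees with it at $y$. By the choice of $y$, we have $\sqrt{\Psi(u)}\ge\sqrt{\Psi(y)}-\eta\|u-y\|$. Therefore, for $u$ near $y$,

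$$\widetilde\Psi(u)\ge\widetilde\Psi(y)-2\eta\sqrt{\Psi(y)}\,\|u-y\|.$$

It follows that there is $w\in\partial\widetilde\Psi(y)$ with

$$\|w\|\le2\eta\sqrt{\Psi(y)}. \tag{9}$$

By the sum and maximum rules, $w=g+\sigma(y-s)$. Here $g\in\partial f(y)$, and $s$ is a convex combination of those $s_i$ for which $\|y-s_i\|=\delta$. In particular, $\|y-s\|\le\delta$.

We claim that $\|w\|\ge\gamma\delta$. If $d(y,S_1)=d(y,S_2)$, then $d(y,S)=\delta$, and the error bound gives

$$\|w\|\ge\|g\|-\sigma\delta\ge(1/\ell-\sigma)\delta.$$

Otherwise $s$ is one of $s_1,s_2$. It is then a critical point with $\|y-s\|=\delta$, and (6) gives $\langle w,y-s\rangle\ge(\sigma-\rho)\delta^2$. The claim holds in both cases.

Finally, use $f(s_1)\le c$, inequality (5), and $\|g\|\le\|w\|+\sigma\delta$:

$$\Psi(y)\le f(y)-f(s_1)+\tfrac\sigma2\delta^2\le\|g\|\delta+\sigma\delta^2\le\|w\|\delta+2\sigma\delta^2\le A\|w\|^2 .$$

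Together with (9), this yields $\|w\|\le\frac23\|w\|$. That is impossible, because $\|w\|\ge\gamma\delta>0$. □

For a smaller product $\rho\ell$, intervals of critical values can be excluded as well. We look at a pair of points for which (4) is nearly tight with its best constant. The ball having this pair as a diameter must be almost free of critical points. The error bound then forces $f$ to be higher at the center than weak convexity permits.

**Proposition 3.3** (Uniform local minimality). *Let $\rho\ell<\kappa_0=4\sqrt2-5$. There is $C_2\ge1$, depending only on $\rho$ and $\ell$, with the following property. If the error bound holds on $B(\bar x,r)$, then $f(y)\ge f(p)$ for every pair $(p,y)$ such that*

$$p\in S\quad\text{and}\quad\|p-\bar x\|+C_2\|y-p\|\le r. \tag{10}$$

*Proof.* Choose $K<1/\ell$ with $0<\rho/K<\kappa_0$. The polynomial

$$(K-t)^2-(K+t)(\rho-t)=2t^2-(K+\rho)t+K(K-\rho)$$

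has discriminant $\rho^2+10K\rho-7K^2$. This is negative, since $\kappa_0$ is the positive root of $\kappa^2+10\kappa-7$. By continuity we can fix $\theta\in(\rho/K,1)$ such that

$$(\theta K-t)^2>(K+t)(\rho-t)\quad\text{for all }t\in[0,\rho]. \tag{11}$$

Set $C_2:=(1+\theta)/(1-\theta)$, and call a pair *admissible* if it satisfies (10). Let $\alpha$ be the least nonnegative number such that

$$f(y)\ge f(p)-\tfrac\alpha2\|y-p\|^2\quad\text{for all admissible }(p,y). \tag{12}$$

By (4), $\alpha\le\rho$. We must show that $\alpha=0$.

Suppose that $\alpha>0$, and take any $\alpha'$ with $\frac{1+\theta^2}2\alpha<\alpha'<\alpha$. By the minimality of $\alpha$, there is an admissible pair $(p,y)$ such that

$$f(p)-f(y)>2\alpha'R^2,\qquad\text{where } R:=\tfrac12\|y-p\|>0. \tag{13}$$

Let $u:=\frac12(p+y)$.

*Step 1: the ball $B(u,\theta R)$ contains no critical point.* Suppose that $s\in S$ lies in this ball. Then $\|s-p\|$ and $\|s-y\|$ are at most $(1+\theta)R$. The pair $(p,s)$ is admissible because $\|s-p\|\le2R$. The pair $(s,y)$ is admissible because

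$$\|s-\bar x\|+C_2\|y-s\|\le\|p-\bar x\|+(1+C_2)(1+\theta)R=\|p-\bar x\|+2C_2R\le r.$$

Adding (12) for these two pairs and using the parallelogram law, we get

$$f(p)-f(y)\le\tfrac\alpha2\big(\|s-p\|^2+\|s-y\|^2\big)=\alpha\big(R^2+\|s-u\|^2\big)\le\alpha(1+\theta^2)R^2.$$

This contradicts (13).

*Step 2: an upper bound at the midpoint.* Define

$$h(z):=f(z)-f(p)+\tfrac\alpha2\|z-p\|^2 .$$

The function $h+\frac{\rho-\alpha}2\|\cdot\|^2$ is convex. Moreover, $h(p)=0$, and $h(y)<2(\alpha-\alpha')R^2$ by (13). Therefore

$$h(u)\le(\alpha-\alpha')R^2+\tfrac{\rho-\alpha}2R^2. \tag{14}$$

*Step 3: a lower bound at the midpoint.* For $z\in B(u,R)$, the pair $(p,z)$ is admissible, so $h(z)\ge0$ and $z\in B(\bar x,r)$. Set

$$R_0:=\frac{\theta K-\alpha}{K+\alpha}\,R\in(0,\theta R),\qquad \chi(z):=\tfrac{K+\alpha}2\big(R_0-\|z-u\|\big)^2 .$$

We claim that $h(u)\ge\chi(u)$. If not, the minimum of $h-\chi$ over $B(u,R_0)$ is negative. On the boundary of that ball $h\ge0=\chi$, so the minimum is attained at a point $z$ with $\tau:=\|z-u\|<R_0$. Lemma 2.1 provides $g\in\partial f(z)$ with

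$$\|g\|\le\alpha(R+\tau)+(K+\alpha)(R_0-\tau)=K(\theta R-\tau).$$

By Step 1, $d(z,S)\ge\theta R-\tau>0$. Hence $\ell\|g\|\le\ell K\,d(z,S)<d(z,S)$, contrary to the error bound. The claim follows.

Combining $h(u)\ge\chi(u)$ with (14), and dividing by $R^2/2$, gives

$$\frac{(\theta K-\alpha)^2}{K+\alpha}\le2(\alpha-\alpha')+\rho-\alpha .$$

Letting $\alpha'\uparrow\alpha$ contradicts (11) at $t=\alpha$. □

The two propositions yield separation. Once $f$ is known to be constant on $S$ near $\bar x$, local minimality is essentially contained in [8, Theorem 3.1]. We include a short proof of that step.

**Theorem 3.4** (Separation from the error bound). *Let $\rho\ell<1$. There is $\Lambda\ge1$, depending only on $\rho$ and $\ell$, with the following property. Let $\bar x\in S$, and let the error bound hold on $B(\bar x,r)$, with $r>0$. Suppose that either $\rho\ell<\kappa_0$, or $f(S\cap B(\bar x,r))$ has empty interior. Then:*

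*(i) $f$ is constant on $S\cap B(\bar x,r/\Lambda)$;*

*(ii) $\bar x$ is a local minimizer of $f$.*

*Proof.* Let $s\in S\cap B(\bar x,r/\Lambda)$. If $\rho\ell<\kappa_0$, take $\Lambda:=1+C_2$. Both $(\bar x,s)$ and $(s,\bar x)$ satisfy (10), so $f(s)=f(\bar x)$.

Otherwise take $\Lambda:=1+C_1$. If $f(s)\ne f(\bar x)$, Proposition 3.2 shows that every number between these two values belongs to $f(S\cap B(\bar x,r))$. This is excluded by assumption, and (i) is proved.

For (ii), set $c:=f(\bar x)$ and fix $\sigma\in(\rho,1/\ell)$. Suppose that there are points $y_0$ arbitrarily close to $\bar x$ with $f(y_0)<c$. For such a point, define $\tau_0>0$ by $\frac\sigma2\tau_0^2=c-f(y_0)$. The function

$$f+\tfrac\sigma2\big(\|\cdot-y_0\|+\tau_0\big)^2$$

is coercive by (4), and takes the value $c$ at $y_0$. Let $y$ be a minimizer, and put $\tau:=\|y-y_0\|+\tau_0>0$. Then

$$\tfrac\sigma2\tau^2\le c-f(y)\le\tfrac\rho2\big(\tau+\|y_0-\bar x\|\big)^2 .$$

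Since $\sigma>\rho$, it follows that $y\to\bar x$ as $y_0\to\bar x$. For $y_0$ close enough to $\bar x$, the points of $P_S(y)$ therefore have value $c$, by (i). Now (4) gives $\sigma\tau^2\le\rho\,d(y,S)^2$, so $d(y,S)\ge\tau$. On the other hand, Lemma 2.1 provides $g\in\partial f(y)$ with $\|g\|\le\sigma\tau<\tau/\ell$. This contradicts the error bound. □

## 4 Asymptotic relations in the algorithmic pattern

Throughout this section, $\inf f>-\infty$ and $\{x_k\}$ satisfies (2). The values $f(x_k)$ then decrease to a limit $f^*$, and $D_k\to0$. We write

$$v_k:=f(x_k)-f^*,\qquad M:=b\Big(1+\ell+\tfrac\rho2(1+\ell)^2\Big),\qquad q:=\frac M{1+M}.$$

The following estimate is of the kind used in [14] and [1, Lemma 4.2]. It compares $f(x_k)$ with a critical value that is allowed to change with $k$.

**Lemma 4.1** (Nearby critical points and values). *If $d(z_k,S)\le\ell\|g_k\|$, then every $p_k\in P_S(z_k)$ satisfies*

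$$\|x_k-p_k\|\le(1+\ell)\sqrt{bD_k},\qquad|f(x_k)-f(p_k)|\le MD_k. \tag{15}$$

*If the error bound holds at some level $\bar f>f^*$, there is $k_0\ge1$ such that (15) is valid for all $k\ge k_0$.*

*Proof.* The first inequality follows from (2b) and the triangle inequality. Combined with (4), it gives

$$f(p_k)-f(x_k)\le\tfrac\rho2(1+\ell)^2bD_k\le MD_k.$$

In the other direction, (2b) and (5) give

$$f(x_k)-f(p_k)\le bD_k+\big(\ell+\tfrac\rho2\ell^2\big)\|g_k\|^2\le MD_k .$$

For the last assertion, (3) and (2b) imply $f(z_k)\le f(x_k)+(1+\frac\rho2)bD_k$. Thus $f(z_k)\le\bar f$ and $\|g_k\|\le\epsilon$ for all large $k$. □

We can now state the main result. Case (c) is the theorem of [1], included for comparison.

**Theorem 4.2** (Linear convergence). *Let $f$ be $\rho$-weakly convex and bounded below, and let $\{x_k\}$ satisfy (2). Suppose that the error bound holds with constant $\ell$ at some level $\bar f>f^*$, and that one of the following is true:*

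*(a) $\rho\ell<4\sqrt2-5$;*

*(b) $\rho\ell<1$ and $V$ has empty interior, the latter being automatic if $n\le2$;*

*(c) the isocost surfaces are properly separated.*

*Then $\{x_k\}$ converges to a critical point $x^*$ with $f(x^*)=f^*$, and for all large $k$,*

$$v_k\le q\,v_{k-1},\qquad\|x_k-x^*\|\le\frac{\sqrt{v_k}}{\sqrt a\,(1-\sqrt q)}. \tag{16}$$

*In cases (a) and (b), $x^*$ is a local minimizer of $f$.*

*Proof.* By Lemma 4.1 and (2a), $\|p_{k+1}-p_k\|\to0$ and $f(p_k)\to f^*$. We first show that $f(p_k)=f^*$ for all large $k$. In case (c) this is immediate.

In cases (a) and (b), fix $f'\in(f^*,\bar f)$, and choose $r>0$ with

$$r\le\ell\epsilon\quad\text{and}\quad\epsilon r+\tfrac\rho2r^2\le\bar f-f'.$$

Then the error bound holds on $B(p,r)$ for every $p\in S$ with $f(p)\le f'$. Indeed, let $x\in B(p,r)$ and $g\in\partial f(x)$. If $\|g\|>\epsilon$, then $d(x,S)\le r\le\ell\|g\|$. If $\|g\|\le\epsilon$, then $f(x)\le\bar f$ by (5), and (8) applies.

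For large $k$ we may therefore use Theorem 3.4 at $p_k$, with a radius $r/\Lambda$ that does not depend on $k$. It gives $f(p_{k+1})=f(p_k)$ eventually, and this common value must be $f^*$.

Now (15) reads $v_k\le M(v_{k-1}-v_k)$, which is the first inequality in (16). By (2a), for large $k$,

$$\sum_{j>k}\|x_j-x_{j-1}\|\le\sum_{j>k}\sqrt{v_{j-1}/a}\le\frac{\sqrt{v_k}}{\sqrt a\,(1-\sqrt q)} .$$

So $\{x_k\}$ has a limit $x^*$, and the second inequality holds. Since $p_k\to x^*$, we have $x^*\in S$, and $f(x^*)=f^*$ by (7). In cases (a) and (b), Theorem 3.4(ii) applies at $x^*$. □

Constants that are valid on a whole sublevel set may be spoiled by distant saddle points. The next result needs them only near one accumulation point.

**Theorem 4.3** (Local constants suffice). *Let $f$ be $\rho$-weakly convex and bounded below, and let $\{x_k\}$ satisfy (2) and have an accumulation point $\bar x$. For some ball $B=B(\bar x,r)$ with $r>0$, suppose that $f+i_B$ is $\bar\rho$-weakly convex and that the error bound for $f$ holds on $B$ with constant $\ell$. Assume that either $\bar\rho\ell<\kappa_0$, or $\bar\rho\ell<1$ and $f(S\cap B)$ has empty interior.*

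*Then $\bar x$ is a local minimizer, $x_k\to\bar x$, and (16) holds for all large $k$ with $x^*=\bar x$.*

*Proof.* Along a subsequence, $z_k\to\bar x$ and $g_k\to0$, while $f(z_k)\ge f^*-bD_k$. Passing to the limit in (3) gives $f\ge f^*-\frac\rho2\|\cdot-\bar x\|^2$. Lower semicontinuity gives $f(\bar x)\le f^*$. Hence $f(\bar x)=f^*$ and $\bar x\in S$.

The functions $f$ and $f+i_B$ have the same subdifferential in the interior of $B$. For $x\in B(\bar x,r/3)$, the set $P_S(x)$ lies in that interior. So $f+i_B$ satisfies the error bound on $B(\bar x,r/3)$, and Theorem 3.4 applies to it. Thus $\bar x$ is a local minimizer of $f$, and $f=f^*$ on $S\cap B(\bar x,2r')$ for some $r'\in(0,r/2]$.

Choose $j$ such that $(1+\ell)\sqrt{bD_k}\le r'$ for all $k>j$, and

$$\|x_j-\bar x\|+\frac{\sqrt{v_j}}{\sqrt a\,(1-\sqrt q)}\le r'.$$

We show by induction that $v_k\le qv_{k-1}$ for all $k>j$. If this holds for the indices $j+1,\dots,k-1$, summing the step bounds from (2a) gives $x_k\in B(\bar x,r')$. Then $z_k\in B$, so (15) holds and $p_k\in B(\bar x,2r')$. Hence $f(p_k)=f^*$ and $v_k\le MD_k$, which completes the induction. The rest follows as in Theorem 4.2. □

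For $\rho\ell\ge1$, a linear rate cannot be expected from the error bound alone, as §6 shows. The behavior of the sequence is nevertheless controlled by the distribution of the critical values. Bounding length by an integral over levels is a familiar idea in KL theory [6]. Here the integrand may have infinitely many singularities. We use the convention $1/0=+\infty$.

**Theorem 4.4** (Length and iteration bounds for any $\rho\ell$). *Let $f$ be $\rho$-weakly convex and bounded below, let $\{x_k\}$ satisfy (2), and let the error bound hold at some level $\bar f>f^*$. With $k_0$ as in Lemma 4.1, the following hold.*

*(i) The length of the sequence satisfies*

$$\sum_{k\ge k_0}\|x_k-x_{k-1}\|\le\sqrt{\frac{M+1}a}\int_{f^*}^{f(x_0)}\frac{du}{\sqrt{d(u,V)}}.$$

*If the integral is finite, $\{x_k\}$ converges to a critical point.*

*(ii) For every $\varepsilon>0$,*

$$\#\{k\ge k_0:\|g_k\|\ge\varepsilon\}\le(M+2)\int_{f^*}^{f(x_0)}\frac{du}{\varepsilon^2/b+d(u,V)} .$$

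*Proof.* The intervals $I_k:=[f(x_k),f(x_{k-1})]$ have lengths $D_k$ and disjoint interiors. For $k\ge k_0$ and $u\in I_k$, estimate (15) gives $d(u,V)\le(M+1)D_k$. Therefore

$$\int_{I_k}\frac{du}{\sqrt{d(u,V)}}\ge\sqrt{\frac{D_k}{M+1}}\ge\sqrt{\frac a{M+1}}\,\|x_k-x_{k-1}\| .$$

Summation proves the bound in (i). If the length is finite, the limit of $\{x_k\}$ is also that of $\{p_k\}\subset S$, and so is critical.

For (ii), set $\eta:=\varepsilon^2/b$. If $\|g_k\|\ge\varepsilon$, then $D_k\ge\eta$, and

$$\int_{I_k}\frac{du}{\eta+d(u,V)}\ge\frac{D_k}{\eta+(M+1)D_k}\ge\frac1{M+2}.$$

Summing over these indices gives the result. □

A gap of length $\lambda$ in the closure of $V$ contributes $2\sqrt{2\lambda}$ to the integral in (i). Finiteness of the integral is thus a summability condition on square roots of gaps, of the kind studied by Bates and Norton [5]. It can be checked from the size of the critical set.

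**Corollary 4.5** (Critical sets of small dimension). *In the setting of Theorem 4.4, let $s\in(0,2)$. Suppose that $V=f(Z)$ for a set $Z\subset S$ that can be covered by $O(r^{-s})$ balls of radius $r$, as $r\downarrow0$. Then $\|g_k\|\ge\varepsilon$ for only $O(\varepsilon^{-s})$ indices $k$, as $\varepsilon\downarrow0$. If $s<1$, the sequence has finite length and converges to a critical point.*

*Proof.* By (7), $V$ is covered by $O(r^{-s})$ intervals of length $2\rho r^2$. So the measure $\mu(t)$ of the set $\{u\in[f^*,f(x_0)]:d(u,V)\le t\}$ is bounded, and is $O(t^{1-s/2})$ as $t\downarrow0$. By Fubini's theorem, the integrals in Theorem 4.4 equal

$$\frac12\int_0^\infty\frac{\mu(t)}{t^{3/2}}\,dt\qquad\text{and}\qquad\int_0^\infty\frac{\mu(t)}{(\varepsilon^2/b+t)^2}\,dt .$$

The first is finite if $s<1$, and the second is $O(\varepsilon^{-s})$. □

## 5 Application to bundle and model-based methods

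Let $\varphi_k:\mathbb R^n\to\mathbb R$ be a convex model of $f-f(x_{k-1})$. As in [1, §5.2], a serious step is described by

$$x_k=x_{k-1}-t_kG_k,\qquad G_k\in\partial\varphi_k(x_k),\qquad f(x_k)-f(x_{k-1})\le m\,\varphi_k(x_k), \tag{17}$$

where $m\in(0,1)$. We consider two families of models. The first has the one-sided quadratic accuracy of [1, Definition 5.1]: for some $\nu>0$ independent of $k$,

$$\varphi_k(y)\le f(y)-f(x_{k-1})+\tfrac\nu2\|y-x_{k-1}\|^2\quad\text{for all }y. \tag{18}$$

This includes the prox-linear, proximal-gradient and redistributed models discussed in [1].

The second family consists of downshifted cutting-plane models [9, 15]. These are built from a finite bundle of pairs $y_i$, $\xi_i\in\partial f(y_i)$, and a fixed parameter $\omega>0$:

$$\varphi_k(y)=\max_i\{-\beta_i+\langle\xi_i,y-x_{k-1}\rangle\},\qquad\beta_i:=\max\{e_i,\ \omega\|y_i-x_{k-1}\|^2\}, \tag{19}$$

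where $e_i:=f(x_{k-1})-f(y_i)-\langle\xi_i,x_{k-1}-y_i\rangle$. No relation between $\omega$ and $\rho$ is required.

The next proof is a variant of the transportation argument in [1, §5.2.3].

**Proposition 5.1** (Serious steps fit the pattern). *Let $f$ be $\rho$-weakly convex, let $x_0\in\operatorname{dom}f$, and let $\{x_k\}$ satisfy (17) with $0<t_{\min}\le t_k\le t_{\max}$. If the models satisfy (18) or (19), then (2) holds for suitable $a,b,z_k,g_k$. Consequently, the results of §4 apply to $\{x_k\}$ under their respective assumptions.*

*Proof.* Write $x:=x_{k-1}$, $G:=G_k$ and $E:=-\varphi_k(x_k)-t_k\|G\|^2$. By convexity,

$$\varphi_k\ge-E+\langle G,\cdot-x\rangle.$$

In both families $\varphi_k(x)\le0$, so $E\ge0$. The descent test becomes

$$D_k\ge m\big(E+t_k\|G\|^2\big), \tag{20}$$

which gives (2a) with $a=m/t_{\max}$.

We next show that, for some $c>0$ independent of $k$,

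$$f(y)\ge f(x)+\langle G,y-x\rangle-c\big(E+\|y-x\|^2\big)\quad\text{for all }y. \tag{21}$$

Under (18), take $c=\max\{1,\nu/2\}$. Under (19), there are convex weights $\lambda_i$, supported on the pieces active at $x_k$, with $G=\sum\lambda_i\xi_i$ and $E=\sum\lambda_i\beta_i$. From (3) at $y_i$ we get

$$f(y)\ge f(x)+\langle\xi_i,y-x\rangle-e_i-\rho\|y_i-x\|^2-\rho\|y-x\|^2.$$

Averaging these inequalities gives (21) with $c=\max\{1+\rho/\omega,\rho\}$.

By (21), the function $f+(c+1)\|\cdot-x\|^2$ has a minimizer $z_k$, and $g_k:=2(c+1)(x-z_k)\in\partial f(z_k)$. Comparing the values at $z_k$ and $x$, and using (21), we obtain $\|z_k-x\|^2\le\|G\|\,\|z_k-x\|+cE$. Hence

$$\|z_k-x\|^2\le\|G\|^2+2cE,\qquad f(x)-f(z_k)\le\|G\|\,\|z_k-x\|+c\big(E+\|z_k-x\|^2\big).$$

By (20), both right-hand sides are at most a fixed multiple of $D_k$. Since $f(x_k)\le f(x)$ and $\|x_k-x\|^2\le D_k/a$, condition (2b) follows. □

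## 6 The theory at the threshold

When $\rho\ell=1$, the error bound gives no rate at all. Any positive, nonincreasing, square-summable sequence can occur as the sequence of gradient norms.

**Proposition 6.1** (Arbitrary behavior for $\rho\ell=1$). *Let $d_0\ge d_1\ge\dots>0$ with $\sum d_k^2<\infty$. There is a nonnegative function $f$ on $\mathbb R$, with $1$-Lipschitz derivative and countably many critical values, that satisfies (8) everywhere with $\ell=1$. For this function, some sequence satisfying (17) and (18), with $t_k=2$, $m=1/4$ and $\nu=1$, has*

$$|f'(x_k)|=d_k\quad\text{and}\quad x_{k+1}=x_k+2d_k\quad\text{for all }k\ge0.$$

*Proof.* Let $x_0:=0$, $x_{k+1}:=x_k+2d_k$, $s_k:=x_k+d_k$ and $x_\infty:=\lim x_k\in(0,+\infty]$. Set

$$S:=(-\infty,-d_0]\cup\{s_k:k\ge0\}\cup[x_\infty,+\infty),\qquad f(x):=\int_x^{\infty}d(u,S)\,du,$$

omitting the last piece of $S$ if $x_\infty=+\infty$.

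With $d_{-1}:=d_0$, the gaps of $S$ have lengths $L_k=d_{k-1}+d_k$. Each contributes $L_k^2/4$ to the integral, so $f$ is finite. Since $f'=-d(\cdot,S)$, the derivative is $1$-Lipschitz, the critical set is $S$, and (8) holds with $\ell=1$. The function is constant on the half-lines in $S$, so $V$ is countable.

We have $d(x_k,S)=\min\{d_{k-1},d_k\}=d_k$, and hence $x_{k+1}=x_k-2f'(x_k)$. The linear model $\varphi_{k+1}(y)=f'(x_k)(y-x_k)$ satisfies (18) with $\nu=1$, and $\varphi_{k+1}(x_{k+1})=-2d_k^2$. Finally,

$$f(x_k)-f(x_{k+1})\ge\int_{x_k}^{s_k}(s_k-u)\,du=\tfrac12d_k^2,$$

which is the descent test with $m=1/4$. □

For $d_k=1/(k+1)$, the iterates diverge. For $d_k=(k+1)^{-1/s}$ with $s\in(0,1)$, they converge to the global minimizer $x_\infty$, with an error of exact order $k^{1-1/s}$. Thus the inequality $\rho\ell<1$ in Theorem 4.2(b) cannot be relaxed to $\rho\ell\le1$, even for bounded sequences.

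The second choice also shows that the exponent in Corollary 4.5 is attained for $s\in(0,1)$. The set $Z=\{-d_0,x_\infty\}\cup\{s_k:k\ge0\}$ is covered by $O(r^{-s})$ intervals of length $r$, and exactly $\lfloor\varepsilon^{-s}\rfloor$ iterates have $|f'(x_k)|\ge\varepsilon$. In this example, critical points with values above $f(x_\infty)$ accumulate at $x_\infty$. Both separation and the KL property therefore fail, so the convergence theorems of [1] and [17] do not apply, whereas Theorem 4.4 does.

One case is not settled here: $n\ge3$ and $\kappa_0\le\rho\ell<1$, with no assumption on $V$. By Theorem 4.2(b), any counterexample to linear convergence in that range must have a whole interval of critical values.

## References

[1] F. Atenas, C. Sagastizábal, P. J. S. Silva, and M. Solodov. "A unified analysis of descent sequences in weakly convex optimization, including convergence rates for bundle methods". In: *SIAM J. Optim.* 33.1 (2023), pp. 89–115. Numbering refers to the preprint of December 15, 2021.

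[2] H. Attouch, J. Bolte, and B. F. Svaiter. "Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods". In: *Math. Program.* 137 (2013), pp. 91–129.

[3] D. Azé and J.-N. Corvellec. "Characterizations of error bounds for lower semicontinuous functions on metric spaces". In: *ESAIM Control Optim. Calc. Var.* 10 (2004), pp. 409–425.

[4] S. M. Bates. "Toward a precise smoothness hypothesis in Sard's theorem". In: *Proc. Amer. Math. Soc.* 117 (1993), pp. 279–283.

[5] S. M. Bates and A. Norton. "On sets of critical values in the real line". In: *Duke Math. J.* 83 (1996), pp. 399–413.

[6] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet. "Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity". In: *Trans. Amer. Math. Soc.* 362 (2010), pp. 3319–3363.

[7] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. "Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria". In: *Math. Program.* 185 (2021), pp. 357–383.

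[8] D. Drusvyatskiy, B. S. Mordukhovich, and T. T. A. Nghia. "Second-order growth, tilt stability, and metric regularity of the subdifferential". In: *J. Convex Anal.* 21.4 (2014), pp. 1165–1192.

[9] K. C. Kiwiel. *Methods of Descent for Nondifferentiable Optimization*. Springer, 1985.

[10] G. Li and T. K. Pong. "Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods". In: *Found. Comput. Math.* 18 (2018), pp. 1199–1232.

[11] F.-Y. Liao, L. Ding, and Y. Zheng. *Error bounds, PL condition, and quadratic growth for weakly convex functions, and linear convergences of proximal point methods*. arXiv 2312.16775.

[12] F.-Y. Liao and Y. Zheng. *A proximal descent method for minimizing weakly convex optimization*. arXiv 2509.02804. 2025.

[13] D. R. Luke, N. H. Thao, and M. K. Tam. "Quantitative convergence analysis of iterated expansive, set-valued mappings". In: *Math. Oper. Res.* 43.4 (2018), pp. 1143–1176.

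[14] Z.-Q. Luo and P. Tseng. "Error bounds and convergence analysis of feasible descent methods: a general approach". In: *Ann. Oper. Res.* 46 (1993), pp. 157–178.

[15] R. Mifflin. "A modification and an extension of Lemaréchal's algorithm for nonsmooth minimization". In: *Math. Programming Stud.* 17 (1982), pp. 77–90.

[16] H. Whitney. "A function not constant on a connected set of critical points". In: *Duke Math. J.* 1 (1935), pp. 514–517.

[17] J. Xu, G. Li, and T. K. Pong. *Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods*. arXiv 2610.26263. 2026.
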